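# A Small Penalty Accelerates the Dynamic Alternating Direction Method of Multipliers for Nonconvex Problems with Nonlinear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The dynamic linearized alternating direction method of multipliers (DAM) of Cohen, Hallak and Teboulle minimizes $f(u)+g(u)+h(v)$ subject to $F(u)=Gv$. When $G=I$, the proximal gradient method solves the same problem with the same oracles and no multiplier. We ask whether the multiplier can make DAM the faster method. For weakly convex $f$ and convex $h$, we show that it can. With a penalty of order $1/\kappa$, where $\kappa$ is the normalized size of the Jacobian of $F$, the unchanged DAM updates reach an $\varepsilon$-KKT point in $O(\kappa\varepsilon^{-2})$ iterations. This order is optimal among linear-span first-order methods. With stable constant parameters, both the proximal gradient method and DAM with its original penalty need $\Omega(\kappa^2\varepsilon^{-2})$ iterations. We also determine how negative curvature in $h$ erodes the gain, and we prove global convergence for semialgebraic data with locally Lipschitz derivatives.

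**Keywords** Augmented Lagrangian-based methods · Nonconvex minimization · Nonlinear constraints · Acceleration · Complexity lower bounds

**Mathematics Subject Classification** 90C26 · 90C30 · 90C60 · 65K05

## 1 Introduction

Convergence proofs for nonconvex versions of the alternating direction method of multipliers (ADMM) usually require a large penalty. The multiplier update increases the augmented Lagrangian, and the penalty is raised until the primal updates outweigh this increase. For an arbitrary nonsmooth term, some restriction of this kind is unavoidable [17].

Cohen, Hallak and Teboulle [5] extended this approach to the model

$$\min_{u\in\mathbb R^n,\ v\in\mathbb R^m}\{\Phi(u,v):=f(u)+g(u)+h(v)\ :\ F(u)=Gv\},\tag{M}$$

where $F$ is nonlinear. Their method, DAM, uses a penalty $\rho>4(2+\sqrt5)L_h/\lambda_{\min}(GG^T)$. They also observe that for $G=I$ one can apply the proximal gradient method (PG) directly to $f+g+h\circ F$, and they obtain the same guarantees for it. This raises a question: *is there anything to gain from carrying the multiplier?*

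We answer it for weakly convex $f$. Choose units in which $L_h$, $\lambda_{\min}(GG^T)$ and the curvature of the $u$-block are all one (see Sect. 5). Let $\kappa\ge1$ bound $\|\nabla F\|$, let $\alpha\in[0,1]$ be the weak convexity modulus of $h$, and let $\Delta$ bound the initial gap. We prove the following.

- With $\rho=\max\{1/\kappa,24\alpha\}$, DAM finds an $\varepsilon$-KKT point in $O((\kappa+\alpha\kappa^2)\Delta\varepsilon^{-2})$ iterations, after a start-up cost independent of $\varepsilon$. The iterates are not assumed to be bounded (Theorem 5.1).
- Every linear-span first-order method needs $\Omega(\kappa\Delta\varepsilon^{-2})$ oracle calls, already for $\alpha=0$ (Theorem 6.1).
- If the proximal parameters stay above a stable constant value, then PG and DAM with the penalty of [5] need $\Omega(\kappa^2\Delta\varepsilon^{-2})$ iterations, and DAM with any penalty needs $\Omega(\alpha\kappa^2\Delta\varepsilon^{-2})$ (Theorem 6.2).

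Thus the multiplier gains a factor of order $\min\{\kappa,1/\alpha\}$. For convex $h$, DAM is an optimal method, although it has no added momentum, anchor point or inner loop.

Later work on (M) includes an inertial ADMM [10] and a Gauss–Newton-type ADMM with an $O(\varepsilon^{-2})$ bound [8], both with a large penalty. For linear constraints, the ADMM and augmented Lagrangian bounds reviewed in [13, Sect. 1.4] are quadratic in the condition number of the constraints, the analogue of $\kappa$. The lower bounds there are linear in it [13,16], and are attained up to logarithms by methods with inner loops [14,16].

For $G=I$ and convex $h$, accelerated inner solvers give $O(\kappa\log\kappa\cdot\Delta\varepsilon^{-2})$ [7,15]. The proximal point method of [11] avoids the logarithm in the leading term when $g+h\circ F$ is globally smooth and weakly convex. These three results use stationarity measures stronger than the KKT residual; see Remark 5.2. Purpose-built single-loop accelerated schemes for neighbouring models appear in [12,18]. To our knowledge, a linear dependence on $\kappa$ has not been shown for the plain ADMM updates on nonconvex problems, even with linear $F$.

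Several ingredients are borrowed. Acceleration by balancing primal and dual steps is classical for convex problems [4], as is the monotonicity of a weighted ADMM residual [9]. Adding a squared gradient to a Lagrangian or a saddle potential goes back to Di Pillo and Grippo [6] and to Brayton and Moser [2]. Our main estimate shows that the weighted KKT residual of DAM dissipates enough to pay for the ascent in the multiplier step, even when $F$ is nonlinear and $\rho$ is small.

Section 2 fixes the assumptions, and Sect. 3 describes the method and a new backtracking rule. Section 4 proves descent and global convergence. Section 5 gives the complexity bound, and Sect. 6 the lower bounds. One construction is deferred to the appendix.

**Notation.** Norms are Euclidean or spectral, $\partial$ is the limiting subdifferential, and $\log_+=\max\{\log,0\}$.

## 2 Problem Formulation and Mathematical Preliminaries

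Throughout, the data of (M) satisfy the following assumptions.

- $f$ is proper and lower semicontinuous (lsc), and $f+\frac{\mu_f}2\|\cdot\|^2$ is convex for some $\mu_f\ge0$.
- $g$ and $F:\mathbb R^n\to\mathbb R^q$ are $C^1$ with locally Lipschitz derivatives.
- $\nabla h$ is $L_h$-Lipschitz with $L_h>0$, and $h+\frac{\mu_h}2\|\cdot\|^2$ is convex for some $\mu_h\in[0,L_h]$.
- $\lambda:=\lambda_{\min}(GG^T)>0$, and the optimal value $\Phi_*$ of (M) is finite.

The value $\mu_h=L_h$ is always admissible, so the main restriction relative to [5] is the weak convexity of $f$.

**Example 2.1** (Regularized nonlinear regression) Let $F$ be a smooth prediction model, $h$ the squared or logistic loss, and $G=I$. Let $f$ be a convex regularizer, the indicator of a closed convex set, or the SCAD penalty. Then $\mu_h=0$.

The Lagrangian and the augmented Lagrangian at $\omega=(u,v,y)$ are

$$\mathcal L(\omega)=\Phi(u,v)+\langle y,F(u)-Gv\rangle,\qquad \mathcal L_\rho(\omega)=\mathcal L(\omega)+\tfrac\rho2\|F(u)-Gv\|^2 .$$

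A *state* is a pair $z=(\omega,\xi)$ with $\xi\in\partial f(u)$. Its KKT residuals are

$$p=\xi+\nabla g(u)+\nabla F(u)^Ty,\qquad d=\nabla h(v)-G^Ty,\qquad r=F(u)-Gv,$$

so that $(p,d,r)\in\partial\mathcal L(\omega)$.

Weak convexity gives, for $\xi\in\partial f(u)$ and every $u'$,

$$f(u')\ge f(u)+\langle\xi,u'-u\rangle-\tfrac{\mu_f}2\|u'-u\|^2.\tag{2.1}$$

For $\theta\ge L_h$ we also have

$$\|\nabla h(v+b)-\nabla h(v)-\theta b\|\le(\theta+\mu_h)\|b\|.\tag{2.2}$$

Indeed, $x=\nabla h(v+b)-\nabla h(v)+\mu_hb$ satisfies $\|x\|^2\le(\theta+\mu_h)\langle x,b\rangle$ by cocoercivity. Expanding $\|x-(\theta+\mu_h)b\|^2$ gives (2.2).

We will use the following form of the Kurdyka–Łojasiewicz (KL) inequality.

**Lemma 2.1** (Uniform KL inequality [1, Lemma 6 and Theorem 3]) *Let $\Gamma$ be proper, lsc and semialgebraic, and equal to a finite constant $\bar\Gamma$ on a compact set $\Omega$. There are $\eta>0$ and a continuous concave function $\phi:[0,\eta)\to[0,\infty)$, of class $C^1$ with $\phi'>0$ on $(0,\eta)$, such that*

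$$\phi'(\Gamma(x)-\bar\Gamma)\operatorname{dist}(0,\partial\Gamma(x))\ge1$$

*whenever $\operatorname{dist}(x,\Omega)<\eta$ and $0<\Gamma(x)-\bar\Gamma<\eta$.*

## 3 DAM with a Small Penalty

Fix $\rho>0$ and $\theta$ such that

$$24\mu_h\le\rho\lambda\le\theta,\qquad L_h\le\theta.\tag{3.1}$$

For convex $h$, the penalty may be arbitrarily small. Define

$$c=\frac{4\theta}{\rho\lambda}\ge4,\qquad \tau=\frac{8c}{8c+1},\qquad K_\sigma(z)=\frac{\|p\|^2}{2\sigma}+\frac{\|d\|^2}{2\theta}+\frac\rho2\|r\|^2 .$$

**Algorithm 1** (One DAM step, $z^+=T_\sigma(z)$, for $\sigma>\mu_f$)

$$\begin{aligned}
w&=\nabla g(u)+\nabla F(u)^T(y+\rho r),\\
u^+&=\operatorname{prox}_{f/\sigma}(u-w/\sigma),\qquad \xi^+=-w-\sigma(u^+-u),\\
v^+&=(\rho G^TG+\theta I)^{-1}\big(\theta v+G^T(y+\rho F(u^+))-\nabla h(v)\big),\\
y^+&=y+\rho(F(u^+)-Gv^+).
\end{aligned}$$

These are exactly the updates of [5]. The vector $\xi^+\in\partial f(u^+)$ records the optimality condition of the proximal step. We change only the values of $\rho,\theta$ and the rule that generates $\sigma$.

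**Algorithm 2** (Proximal parameter backtracking)

*Input:* a state $z^0$ and numbers $\sigma_0\ge\sigma_{\min}>0$ with $\sigma_{\min}\ge2\mu_f$. For $k=0,1,\dots$:

1. Set $z=z^k$ and $\sigma=\max\{\sigma_{\min},\tau\sigma_k\}$.
2. Double $\sigma$ as long as $z^+=T_\sigma(z)$ violates
$$\mathcal L_\rho(\omega^+)+\big(c+\tfrac14\big)K_\sigma(z^+)\le\mathcal L_\rho(\omega)+cK_\sigma(z).\tag{3.2}$$
3. Set $\sigma_{k+1}=\sigma$ and $z^{k+1}=z^+$.

The test (3.2) involves no Lipschitz constant of $g$ or $F$.

## 4 Convergence Analysis

### 4.1 Relations Between Steps and Residuals

For a step $z^+=T_\sigma(z)$, write

$$J=\nabla F(u),\quad a=u^+-u,\quad b=v^+-v,\quad \delta=F(u^+)-F(u),\quad s=r^+-r=\delta-Gb,$$

$$e=\nabla g(u^+)-\nabla g(u)+(\nabla F(u^+)-J)^Ty^+ .$$

The $v$-update is equivalent to $G^Ty^+=\nabla h(v)+\theta b$. Substitution in the definitions gives

$$p^+=-\sigma a+e+\rho J^Ts,\qquad d=\rho G^Tr^+-\theta b,\qquad d^+=\nabla h(v^+)-\nabla h(v)-\theta b.\tag{4.1}$$

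Moreover, $\xi^+-\xi=-\sigma a-p-\rho J^Tr$, and (2.1) implies $\langle\xi^+-\xi,a\rangle\ge-\mu_f\|a\|^2$. Hence

$$(\sigma-\mu_f)\|a\|^2+\rho\langle r,Ja\rangle\le-\langle p,a\rangle.\tag{4.2}$$

In particular, for $\sigma\ge2\mu_f$,

$$\|a\|\le\tfrac2\sigma\big(\|p\|+\rho\|J\|\|r\|\big).\tag{4.3}$$

We say that the constants $(L_g,L_F,l_F)$ are *valid* on a convex set if, on that set, $\nabla g$ is $L_g$-Lipschitz, $\nabla F$ is $L_F$-Lipschitz, and $\|\nabla F\|\le l_F$.

**Lemma 4.1** (Size of the multiplier step) *Let $(L_g,L_F,l_F)$ be valid on $[u,u^+]$ and let $\sigma\ge\max\{2\mu_f,4\rho l_F^2\}$. Put $Q=\sqrt{2\rho K_\sigma(z)}$. Then $\rho\|r\|\le Q$ and $\rho\|r^+\|\le3Q$.*

*Proof* The definition of $K_\sigma$ gives $\rho\|r\|\le Q$, $\|p\|\le Q\sqrt{\sigma/\rho}$ and $\rho\|d\|^2\le\theta Q^2$. By (4.3),

$$\rho\|\delta\|\le\rho l_F\|a\|\le2Q\sqrt{\rho l_F^2/\sigma}+2Q\rho l_F^2/\sigma\le\tfrac32Q.$$

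Using $r^+=r+\delta-Gb$ and the second identity in (4.1),

$$\|r^+\|^2=\langle r+\delta,r^+\rangle+\tfrac1\theta\langle d-\rho G^Tr^+,G^Tr^+\rangle\le\tfrac12\|r+\delta\|^2+\tfrac12\|r^+\|^2+\frac{\|d\|^2}{4\rho\theta}.$$

Therefore $\rho^2\|r^+\|^2\le(\frac{25}4+\frac12)Q^2\le9Q^2$. □

### 4.2 The Lyapunov Function

The next lemma is the main estimate.

**Lemma 4.2** (Descent) *Let $(L_g,L_F,l_F)$ be valid on $[u,u^+]$. Suppose that*

$$\mu\ge\mu_f+L_g+L_F\Big(\|y\|+3\sqrt{2\rho K_\sigma(z)}\Big),\qquad \sigma\ge\max\{4\rho l_F^2,\ 8c\mu\}.$$

*Then (3.2) holds.*

*Proof* Note that $\sigma\ge32\mu$. By Lemma 4.1, each of $\|y+\rho r\|$, $\|y^+\|$ and $\rho\|r^+\|$ is at most $\|y\|+3Q$. In particular, $\|e\|\le(\mu-\mu_f)\|a\|$.

We first estimate the changes in the three terms of $K_\sigma$. Young's inequality and (4.2) give

$$\frac{\|p\|^2}{2\sigma}\ge-\langle p,a\rangle-\frac\sigma2\|a\|^2\ge\Big(\frac\sigma2-\mu_f\Big)\|a\|^2+\rho\langle r,Ja\rangle .$$

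By (4.1),

$$\frac{\|p^+\|^2}{2\sigma}=\frac\sigma2\|a\|^2-\langle e,a\rangle-\rho\langle s,Ja\rangle+\frac{\|e+\rho J^Ts\|^2}{2\sigma},$$

and the last term is at most $\frac{\mu^2}\sigma\|a\|^2+\frac\rho4\|s\|^2$. Subtracting,

$$\frac{\|p^+\|^2-\|p\|^2}{2\sigma}\le2\mu\|a\|^2-\rho\langle r^+,Ja\rangle+\frac\rho4\|s\|^2.\tag{4.4}$$

By (2.2) and (4.1), $\|d^+\|^2/(2\theta)\le\frac12(\theta+3\mu_h)\|b\|^2$. Expanding $\|d\|^2$ by (4.1), we obtain

$$\frac{\|d^+\|^2-\|d\|^2}{2\theta}\le\frac{3\mu_h}2\|b\|^2+\rho\langle r^+,Gb\rangle-\frac{\rho^2\lambda}{2\theta}\|r^+\|^2.\tag{4.5}$$

Finally,

$$\frac\rho2\big(\|r^+\|^2-\|r\|^2\big)=\rho\langle r^+,\delta-Gb\rangle-\frac\rho2\|s\|^2.\tag{4.6}$$

The inner products in (4.4)–(4.6) cancel up to the linearization error

$$\rho\langle r^+,\delta-Ja\rangle\le\tfrac12\rho\|r^+\|L_F\|a\|^2\le\tfrac\mu2\|a\|^2.$$

Since $\rho\lambda/(2\theta)=2/c$, summation yields

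$$K_\sigma(z^+)-K_\sigma(z)\le3\mu\|a\|^2+\frac{3\mu_h}2\|b\|^2-\frac\rho4\|s\|^2-\frac{2\rho}c\|r^+\|^2.\tag{4.7}$$

We turn to $\mathcal L_\rho$. By (2.1), $f(u^+)-f(u)\le\langle\xi^+,a\rangle+\frac{\mu_f}2\|a\|^2$. So the $u$-update changes $\mathcal L_\rho$ by at most

$$\begin{aligned}
&-\Big(\sigma-\frac{\mu_f}2\Big)\|a\|^2+\big[g(u^+)-g(u)-\langle\nabla g(u),a\rangle\big]+\langle y+\rho r,\delta-Ja\rangle+\frac\rho2\|\delta\|^2\\
&\qquad\le-\Big(\sigma-\frac\mu2-\frac{\rho l_F^2}2\Big)\|a\|^2\le-\frac{55}{64}\sigma\|a\|^2 .
\end{aligned}$$

The $v$-update changes it by

$$h(v^+)-h(v)-\langle G^Ty^+,b\rangle-\frac\rho2\|Gb\|^2\le-\Big(\theta-\frac{L_h}2\Big)\|b\|^2\le-\frac\theta2\|b\|^2,$$

and the $y$-update increases it by $\rho\|r^+\|^2$.

Add these three bounds to $c$ times (4.7). As $3c\mu\le\frac38\sigma$, $\frac32c\mu_h\le\frac\theta4$ and $c\ge4$, the function $\mathcal L_\rho+cK_\sigma$ decreases by at least

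$$D=\tfrac{31}{64}\sigma\|a\|^2+\tfrac\theta4\|b\|^2+\rho\|s\|^2+\rho\|r^+\|^2 .$$

On the other hand, $\|p^+\|\le\frac{33}{32}\sigma\|a\|+\rho l_F\|s\|$ and $\mu_h\le\theta/24$. Hence

$$K_\sigma(z^+)\le\big(\tfrac{33}{32}\big)^2\sigma\|a\|^2+\tfrac\rho4\|s\|^2+\tfrac9{16}\theta\|b\|^2+\tfrac\rho2\|r^+\|^2\le4D,$$

which proves (3.2). □

The same function dominates the objective at a nearby feasible point.

**Lemma 4.3** (Lower bound) *For a state $z$, let $\tilde v=v+G^T(GG^T)^{-1}r$. Then $(u,\tilde v)$ is feasible, $\|\tilde v-v\|\le\|r\|/\sqrt\lambda$, and for every $\sigma>0$,*

$$\mathcal L_\rho(\omega)+cK_\sigma(z)\ge\Phi(u,\tilde v)+\tfrac c2K_\sigma(z).$$

*Proof* The first two claims are immediate. Since $\nabla h(v)=G^Ty+d$, the smoothness of $h$ gives

$$h(\tilde v)\le h(v)+\langle y,r\rangle+\langle d,\tilde v-v\rangle+\frac\theta2\|\tilde v-v\|^2\le h(v)+\langle y,r\rangle+\frac{\|d\|^2}{2\theta}+\frac\theta\lambda\|r\|^2 .$$

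As $\theta/\lambda=c\rho/4$, the last two terms sum to at most $\frac c2K_\sigma(z)$. □

### 4.3 Convergence Guarantees

**Lemma 4.4** (Acceptance of large parameters) *For every $R>0$ there is $\hat\sigma$ such that (3.2) holds whenever $\sigma\ge\hat\sigma$ and $\|u\|,\|y\|,K_\sigma(z)\le R$. In particular, every backtracking loop terminates.*

*Proof* We have $\|p\|\le\sqrt{2\sigma R}$ and $\|r\|\le\sqrt{2R/\rho}$. By (4.3), $\|a\|\le1$ once $\sigma$ exceeds a bound independent of $z$. Now apply Lemma 4.2 with constants valid on the ball of radius $R+1$. Termination follows because $K_\sigma(z)$ is nonincreasing in $\sigma$. □

For the sequence generated by Algorithm 2, set

$$K_k=K_{\sigma_k}(z^k),\qquad \mathcal E_k=\mathcal L_\rho(\omega^k)+\big(c+\tfrac18\big)K_k .$$

Every trial value at iteration $k$ satisfies $\sigma\ge\tau\sigma_k$, and $c/\tau=c+\frac18$. Thus

$$\mathcal L_\rho(\omega^k)+cK_\sigma(z^k)\le\mathcal E_k.\tag{4.8}$$

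Together with (3.2) and Lemma 4.3, this gives

$$\mathcal E_{k+1}+\tfrac18K_{k+1}\le\mathcal E_k,\qquad \mathcal E_k\ge\Phi_*,\qquad\sum_{k\ge1}K_k\le8(\mathcal E_0-\Phi_*).\tag{4.9}$$

**Theorem 4.1** (Subsequence and global convergence) *Assume (3.1), and suppose that $\{(u^k,v^k)\}$ is bounded. The latter is automatic if $\Phi$ has bounded sublevel sets on the feasible set.*

*(i) The sequences $\{y^k\}$ and $\{\sigma_k\}$ are bounded, and every cluster point of $\{\omega^k\}$ is a critical point of $\mathcal L$.*

*(ii) If $f,g,h,F$ are semialgebraic, then $\{\omega^k\}$ has finite length and converges to a critical point of $\mathcal L$.*

*Proof* By (4.9), $K_k\to0$, so $r^k\to0$ and $d^k\to0$. Lemma 4.3 gives $\Phi(u^k,\tilde v^k)\le\mathcal E_0$, which proves the claim about sublevel sets.

(i) The identity $G^Ty^k=\nabla h(v^k)-d^k$ bounds $y^k$. By (4.8) and Lemma 4.3, $K_\sigma(z^k)\le2(\mathcal E_0-\Phi_*)/c$ for every trial value $\sigma$. Lemma 4.4 then gives $\sigma_k\le\max\{\sigma_0,2\hat\sigma\}$. Consequently $p^k\to0$, and $\{\xi^k\}$ is bounded.

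Suppose $\omega^k\to\bar\omega$ along a subsequence. By (2.1) and lower semicontinuity, $f(u^k)\to f(\bar u)$ along it, and this value is finite because $\Phi(u^k,\tilde v^k)\le\mathcal E_0$. Passing to the limit in $(p^k,d^k,r^k)\in\partial\mathcal L(\omega^k)$ gives $0\in\partial\mathcal L(\bar\omega)$. We also obtain $\mathcal L_\rho(\bar\omega)=\mathcal E_\infty:=\lim\mathcal E_k$.

(ii) Let $\Gamma(\omega,t)=\mathcal L_\rho(\omega)+t^2$ and $x^k=\big(\omega^k,\sqrt{(c+1/8)K_k}\big)$. Then $\Gamma(x^k)=\mathcal E_k$, and $\Gamma=\mathcal E_\infty$ on the compact cluster set of $\{x^k\}$. We have

$$(p^k+\rho\nabla F(u^k)^Tr^k,\ d^k-\rho G^Tr^k,\ r^k)\in\partial\mathcal L_\rho(\omega^k).$$

This inclusion, (4.1) and (4.3) give a constant $C$ such that

$$\operatorname{dist}(0,\partial\Gamma(x^k))\le C\sqrt{K_k},\qquad\|\omega^{k+1}-\omega^k\|\le C\big(\sqrt{K_k}+\sqrt{K_{k+1}}\big).$$

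It remains to show that $\sum\sqrt{K_k}<\infty$. If $\mathcal E_k=\mathcal E_\infty$ for some $k$, all later $K_j$ vanish. Otherwise, put $\phi_k=\phi(\mathcal E_k-\mathcal E_\infty)$ for large $k$. Lemma 2.1, concavity and (4.9) give $K_{k+1}\le8C\sqrt{K_k}\,(\phi_k-\phi_{k+1})$. Therefore

$$2\sqrt{K_{k+1}}\le\sqrt{K_k}+8C(\phi_k-\phi_{k+1}),$$

and summation completes the proof. □

## 5 The Choice of the Penalty and the Complexity of DAM

An explicit bound requires uniform constants and a controlled initial energy.

**Assumption A** (Constants) The constants $(L_g,L_F,l_F)$ are valid on $\operatorname{dom}f$. The pair $(u^0,v^0)$ is feasible, and $\Phi(u^0,v^0)-\Phi_*\le\Delta$ for some $\Delta>0$. If $L_F>0$, then also

$$\Phi(u^0,v^0)-\inf(f+g)-\inf h\le\Delta .$$

**Assumption B** (Initialization) $(c+\frac18)K_0\le\Delta$.

**Remark 5.1** (On the initialization) Assumption B can be arranged from any feasible pair with $\partial f(u^0)\neq\emptyset$. Take $y^0=(GG^T)^{-1}G\nabla h(v^0)$. Then $d^0=P\nabla h(v^0)$, where $P$ is the orthogonal projector onto $\ker G$. For invertible $G$, this vector is zero.

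Otherwise, replace $v^0$ by $v^0-d^0/\theta$, and update $y^0$, as long as $(c+\frac18)\|d^0\|^2>\theta\Delta$. Each replacement preserves feasibility and lowers $\Phi$ by at least $\|d^0\|^2/(2\theta)$, so there are at most $2c+1$ of them. Finally, choose $\sigma_0\ge(c+\frac18)\|p^0\|^2/\Delta$.

We measure the curvature of the $u$-block by any $\mu>0$ such that

$$\mu\ge\mu_f+L_g+10L_F\sqrt{\theta\Delta/\lambda}.\tag{5.1}$$

A term of the form $L_F\sqrt{L_h\Delta}$ plays the same role in [15].

**Lemma 5.1** (Explicit acceptance threshold) *Under (3.1) and Assumptions A and B, Algorithm 2 accepts every trial value*

$$\sigma\ge\max\Big\{4\rho l_F^2,\ \frac{32\theta\mu}{\rho\lambda}\Big\}.\tag{5.2}$$

*Proof* If $L_F=0$, this is Lemma 4.2. Otherwise, let $z=z^k$ and $K=K_\sigma(z)$. We have $\mathcal E_0\le\Phi(u^0,v^0)+\Delta$. By Lemma 4.3, (4.8) and (4.9),

$$h(\tilde v)-\inf h+\tfrac c2K\le2\Delta .$$

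Hence $K\le\rho\lambda\Delta/\theta\le\Delta$. Using $\|\nabla h\|^2\le2L_h(h-\inf h)$, we get

$$\|\nabla h(\tilde v)\|\le2\sqrt{\theta\Delta},\qquad L_h\|\tilde v-v\|\le\sqrt{2\theta\Delta},\qquad\|d\|\le\sqrt{2\theta\Delta}.$$

It follows that $\sqrt\lambda\|y\|\le\|\nabla h(v)-d\|\le(2+2\sqrt2)\sqrt{\theta\Delta}$. Also $2\rho K\le2\theta\Delta/\lambda$. Therefore

$$\|y\|+3\sqrt{2\rho K}\le(2+5\sqrt2)\sqrt{\theta\Delta/\lambda}\le10\sqrt{\theta\Delta/\lambda},$$

and Lemma 4.2 applies. □

The first term in (5.2) increases with $\rho$ and the second decreases. We choose the penalty to balance them, subject to (3.1). Set $\theta=\max\{L_h,24\mu_h\}$, choose $\mu$ as in (5.1), and define

$$\kappa=\max\Big\{1,\ l_F\sqrt{\frac{L_h}{\lambda\mu}}\Big\},\qquad\alpha=\frac{\mu_h}{L_h},\qquad\rho=\frac{L_h}\lambda\max\Big\{\frac1\kappa,\ 24\alpha\Big\}.\tag{5.3}$$

These values satisfy (3.1), and $c\le4\kappa$.

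**Definition 5.1** ($\varepsilon$-KKT point) A point $\omega$ is an *$\varepsilon$-KKT point* if $\operatorname{Res}(\omega)\le\varepsilon$, where

$$\operatorname{Res}(\omega)^2=\frac1\mu\operatorname{dist}(0,\partial_u\mathcal L(\omega))^2+\frac1{L_h}\|\nabla h(v)-G^Ty\|^2+\frac{L_h}\lambda\|F(u)-Gv\|^2 .$$

Rescaling $u$, $v$ and the constraint makes $\mu=L_h=\lambda=1$. In these units, $\operatorname{Res}(\omega)$ is the usual residual $\operatorname{dist}(0,\partial\mathcal L(\omega))$.

**Theorem 5.1** (Accelerated complexity) *Choose the parameters as in (5.3), and suppose that Assumptions A and B hold. Put*

$$\Lambda=\kappa+3\alpha\kappa^2,\qquad\bar\sigma=32\mu\Lambda,\qquad k_0=\lceil33\kappa\log_+(\sigma_0/\bar\sigma)\rceil,$$

*and let $\sigma_{\min}\le\bar\sigma$. Then, for every $N\ge1$,*

$$\min_{k_0<k\le k_0+N}\operatorname{Res}(\omega^k)^2\le\frac{2048\,\Lambda\Delta}N .$$

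*The first $k$ iterations contain at most $k/20+\max\{0,\log_2(2\bar\sigma/\sigma_0)\}$ rejected trials. In particular, for convex $h$, DAM finds an $\varepsilon$-KKT point within $k_0+\lceil2048\,\kappa\Delta\varepsilon^{-2}\rceil$ iterations.*

*Proof* We have $4\rho l_F^2\le\mu\max\{4\kappa,96\alpha\kappa^2\}$ and $8c\mu\le32\kappa\mu$. By Lemma 5.1, every trial value $\sigma\ge\bar\sigma$ is accepted. Induction gives

$$\sigma_k\le\max\{2\bar\sigma,\tau^k\sigma_0\}.$$

Since $-\log\tau\ge1/(8c+1)\ge1/(33\kappa)$, we have $\sigma_k\le2\bar\sigma$ for $k\ge k_0$. For such $k$,

$$\operatorname{Res}(\omega^k)^2\le2\max\Big\{\frac{\sigma_k}\mu,\frac\theta{L_h},\frac{L_h}{\rho\lambda}\Big\}K_k\le128\Lambda K_k .$$

By (4.9), $\sum_{k\ge1}K_k\le16\Delta$, which proves the residual bound.

If $j$ trials are rejected in the first $k$ iterations, then $\sigma_k\ge2^j\tau^k\sigma_0$. The bound on $j$ follows from $\log_2(1/\tau)\le\log_2(33/32)<1/20$. □

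**Remark 5.2** (On the stationarity measure) For $G=I$, a small KKT residual is a weaker requirement than an equally small subgradient of $f+g+h\circ F$. For least squares, however, Theorem 5.1 also controls the prox-linear measure of [7].

Indeed, let $f$ be convex and $h=\frac{L_h}2\|\cdot-\bar v\|^2$. Then $\theta=L_h$, and (4.1) gives $d^k=0$ for $k\ge1$. At such an iterate, let $x$ minimize

$$f(u+x)+\langle\nabla g(u),x\rangle+h(F(u)+Jx)+\tfrac\mu2\|x\|^2 .$$

For every $p\in\partial_u\mathcal L(\omega)$, the monotonicity of $\partial f$ gives

$$\mu\|x\|^2\le-\langle p,x\rangle-L_h\langle r+Jx,Jx\rangle\le\|p\|\|x\|+\tfrac{L_h}4\|r\|^2 .$$

Thus $\mu\|x\|^2\le\operatorname{Res}(\omega)^2$.

## 6 Lower Bounds and Comparison with the Proximal Gradient Method

In this section $\mu=L_h=\lambda=1$. Let $\mathcal P(\kappa,\alpha)$ be the class of instances of (M) with finite optimal value in which:

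- $f=0$ and $G=I$;
- $F(u)=Au$ with $\|A\|\le\kappa$;
- $\nabla g$ and $\nabla h$ are $1$-Lipschitz, and $h$ is $\alpha$-weakly convex.

Theorem 5.1 applies to this class.

For $h=\frac12\|\cdot\|^2$, a *linear-span method* maintains subspaces $U_j\subset\mathbb R^n$ and $V_j\subset\mathbb R^q$, both initially $\{0\}$. An oracle call at $(u,v)\in U_j\times V_j$ adjoins $\nabla g(u)$ and $A^Tv$ to $U_j$, and $Au$ to $V_j$. After $N$ calls, the method may output any point of $U_N\times V_N\times V_N$. Gradient and proximal steps on $h$ preserve $V_j$ and are free. Started at the origin, DAM and PG are linear-span methods that use a bounded number of calls per iteration.

**Theorem 6.1** (Optimality) *Let $\kappa\ge2$ and $0<\varepsilon^2\le10^{-4}\Delta$. There is an instance in $\mathcal P(\kappa,0)$, with $h=\frac12\|\cdot\|^2$ and $g(0)-\inf g\le\Delta$, on which every linear-span method needs more than $10^{-4}\kappa\Delta\varepsilon^{-2}$ calls to output an $\varepsilon$-KKT point.*

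The proof, given in Appendix A, adapts the constructions of [3,13,16] to (M).

It remains to show that the small penalty is responsible for the gain, and that the term $\alpha\kappa^2$ cannot be tuned away. Consider three scalar instances in $\mathcal P(\kappa,\alpha)$:

$$g(u)=\tfrac12u^2,\qquad h(v)=\tfrac\beta2v^2,\qquad F(u)=\gamma u,\qquad(\beta,\gamma)\in\{(0,\kappa),(1,\kappa),(-\alpha,0)\}.\tag{6.1}$$

Each is strongly convex on its feasible set. Call a choice of positive constant parameters *stable* if the iterates are bounded on these three instances from every initial point.

**Theorem 6.2** (Limits of stable tunings) *Let $\kappa\ge1$, $\alpha\in[0,1]$ and $0<\varepsilon^2\le\Delta/8$. There is an instance in $\mathcal P(\kappa,\alpha)$, and a feasible initial point with gap at most $\Delta$, for which the following statements hold.*

*(i) If $\sigma$ is stable for PG, then PG with any parameters $\sigma_k\ge\sigma$ needs at least $\kappa^2\Delta/(16\varepsilon^2)$ iterations to reach the $u$-component of an $\varepsilon$-KKT point.*

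*(ii) If $(\sigma,\rho,\theta)$ is stable for DAM, then $\rho\ge\alpha$. Moreover, DAM with any parameters $\sigma_k\ge\sigma$ needs at least $\min\{\rho,1\}\kappa^2\Delta/(32\varepsilon^2)$ iterations to reach an $\varepsilon$-KKT point.*

*Proof* On the second instance in (6.1), PG multiplies $u$ by $1-(1+\kappa^2)/\sigma$. Stability therefore forces $\sigma\ge\kappa^2/2$.

On (6.1), each of the three DAM updates is a linear map that changes one coordinate. Their determinants are

$$1-\frac{1+\rho\gamma^2}\sigma,\qquad\frac{\theta-\beta}{\theta+\rho},\qquad1.$$

A linear map with bounded orbits has determinant of modulus at most one. On the third instance, $(v,y)$ evolves independently of $u$, with determinant $(\theta+\alpha)/(\theta+\rho)$. Hence $\rho\ge\alpha$.

The first two instances give $M(\rho\kappa^2-\sigma)\le\sigma(\theta+\rho)$, where $M=\max\{\theta,|\theta-1|\}\ge\frac12$. Therefore

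$$\sigma\ge\frac{M\rho\kappa^2}{M+\theta+\rho}\ge\frac{\rho\kappa^2}{2+2\rho}\ge\frac{\kappa^2}4\min\{\rho,1\}.$$

Now take $F=0$ and $h=0$. Let $g(u)=u^2/2$ for $|u|\le2\varepsilon$, and $g(u)=2\varepsilon|u|-2\varepsilon^2$ otherwise. Start at $u^0=\Delta/(2\varepsilon)$ with $v^0=y^0=0$. While $u^k\ge2\varepsilon$, the residual is at least $2\varepsilon$, and either method decreases $u^k$ by at most $2\varepsilon/\sigma$. Thus at least

$$\sigma\Big(\frac\Delta{4\varepsilon^2}-1\Big)\ge\frac{\sigma\Delta}{8\varepsilon^2}$$

iterations are needed. Inserting the two lower bounds on $\sigma$ completes the proof. □

The penalty of [5] exceeds $16$ in these units, so every stable tuning that uses it has complexity $\Omega(\kappa^2\Delta\varepsilon^{-2})$.

The tuning $(\bar\sigma,\rho,\theta)$ of Theorem 5.1 is stable: on (6.1), Lemmas 4.2 and 4.3 bound $u^k$, $r^k$ and $d^k$, and hence $v^k$ and $y^k$. That theorem also permits $\sigma_{\min}=\bar\sigma$. Combining the three theorems answers our question.

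**Corollary 6.1** (The gain from the multiplier) *Let $\kappa\ge2$, and consider rules whose proximal parameters stay above a stable value. Up to the start-up cost, which is independent of $\varepsilon$, the best worst-case complexity of DAM on $\mathcal P(\kappa,\alpha)$ as $\varepsilon\to0$ is*

$$\Theta\big((\kappa+\alpha\kappa^2)\Delta\varepsilon^{-2}\big),$$

*whereas that of PG is $\Omega(\kappa^2\Delta\varepsilon^{-2})$.*

## 7 Concluding Remarks

When $f$ is weakly convex and $h$ is convex or nearly so, the large penalty of the usual analysis is unnecessary, and it costs a factor of order $\kappa$. The penalty only needs to dominate the negative curvature of $h$. Subject to that, it should balance the two terms in (5.2).

The results have three limitations. Weak convexity of $f$ enters through (4.2), so the arbitrary lsc terms allowed in [5] are not covered. The optimal penalty requires an estimate of $\kappa$, although Theorem 4.1 holds for every penalty satisfying (3.1). Finally, Theorem 6.2 does not cover schedules that repeatedly use unstable steps; for those we have only the lower bound of Theorem 6.1.

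## Appendix A: Proof of Theorem 6.1

*The instance.* Let $\Psi(t)=0$ for $t\le0$, $\Psi(t)=3t^2-2t^3$ on $[0,1]$, and $\Psi(t)=1$ for $t\ge1$. Following the pattern of [3], put

$$\chi(t)=\Psi\big((t+3)/6\big),\qquad\psi(s,t)=\Psi(-s)\chi(-t)-\Psi(s)\chi(t).$$

Direct differentiation shows that:

- $|\psi|\le1$, and $\nabla\psi$ is $7$-Lipschitz;
- $\psi(0,t)=0$ and $\nabla\psi(0,t)=0$;
- $-\frac32\le\partial_s\psi\le0$ and $-\frac14\le\partial_t\psi\le0$;
- $\partial_t\psi\le-\frac18$ whenever $|s|\ge1$ and $|t|\le2$.

Set $\ell=\lfloor\kappa/2\rfloor$, $\eta=100\varepsilon$ and $T=\lfloor7\Delta/\eta^2\rfloor$. Write $u=(u_1,\dots,u_T)$ with $u_i\in\mathbb R^{3\ell}$. Let $\mathbf a,\mathbf b\in\mathbb R^{3\ell}$ be the indicator vectors of the first and last $\ell$ coordinates, scaled to unit length. Define

$$t_i=\frac{\langle\mathbf a,u_i\rangle}\eta,\qquad s_i=\frac{\langle\mathbf b,u_i\rangle}\eta,\qquad s_0=1,\qquad g(u)=\frac{\eta^2}7\sum_{i=1}^T\psi(s_{i-1},t_i).$$

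The summands depend on mutually orthogonal directions, so $\nabla g$ is $1$-Lipschitz. Since $g(0)\le0$, we have $g(0)-\inf g\le\eta^2T/7\le\Delta$. The $i$th block of the gradient is

$$\nabla_ig=\tfrac\eta7\big(\partial_t\psi(s_{i-1},t_i)\,\mathbf a+\partial_s\psi(s_i,t_{i+1})\,\mathbf b\big),$$

with the second term absent for $i=T$. In particular, $\|\nabla_ig\|\le\eta/4$.

Let $A$ be block diagonal with $T$ blocks $A_0$, where

$$(A_0x)_j=\tfrac\kappa2(x_{j+1}-x_j),\qquad1\le j<3\ell .$$

The matrix $A_0$ has full row rank, and its kernel consists of the constant vectors. Its singular values are $\kappa\sin(j\pi/(6\ell))$ for $1\le j<3\ell$. They lie in $[1,\kappa]$, because $\sin(\pi/(6\ell))\ge1/(2\ell)$.

*No point with $s_T=0$ is an $\varepsilon$-KKT point.* Suppose that $(u,v,y)$ is such a point. The vectors $\nabla g(u)+A^Ty$, $v-y$ and $Au-v$ then have norm at most $\varepsilon$. For each block,

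$$\|y_i\|\le\|A_0^Ty_i\|\le\eta/4+\varepsilon,\qquad\|A_0u_i\|\le\eta/4+3\varepsilon .$$

Since $\mathbf a-\mathbf b$ is orthogonal to $\ker A_0$,

$$\eta|t_i-s_i|\le\sqrt2\,\|A_0u_i\|<\eta .$$

Let $i\ge1$ be the first index with $|s_i|<1$. Then $|s_{i-1}|\ge1$ and $|t_i|\le2$. If $\mathbf e\in\mathbb R^{3\ell}$ is the positive constant unit vector, then

$$\langle\nabla_ig+A_0^Ty_i,\mathbf e\rangle=\langle\nabla_ig,\mathbf e\rangle\le-\frac\eta{56\sqrt3}<-\varepsilon,$$

a contradiction.

*Reaching $s_T\ne0$ takes more than $T\ell$ calls.* Number the coordinates of $u$ consecutively, and label each row of $A$ by the smaller of the two coordinates it involves. Let $X_P\subset\mathbb R^n$ and $Y_P\subset\mathbb R^q$ consist of the vectors supported on labels at most $P$. Then

$$AX_P\subset Y_P,\qquad A^TY_P\subset X_{P+1}.$$

Suppose $P=3\ell(i-1)+j$ with $\ell\le j\le2\ell$. For $u\in X_P$ we have $s_i=\dots=s_T=0$, so $\nabla g(u)\in X_P$. For such $P$, one oracle call therefore takes subspaces of $X_P\times Y_P$ into $X_{P+1}\times Y_{P+1}$.

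By induction on $i$, the subspaces available after $i\ell$ calls lie in $X_P\times Y_P$ with $P=3\ell(i-1)+2\ell$. Hence every output available within $T\ell$ calls has $s_T=0$. Finally, $\ell\ge\kappa/4$ and $T\ge6\Delta/\eta^2$, so $T\ell\ge10^{-4}\kappa\Delta\varepsilon^{-2}$. □
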